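\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,times}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\mc}{\mathcal}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Large Deviation Upper Bound\\ for Policy Gradient Iterates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jongeneel, Kuhn and Li gave a large deviation upper bound for the iterates of stochastic softmax policy gradient with entropy regularization. We derive this bound from a single exponential supermartingale. Its exponent contains a nonnegative penalty whose drift pays for the linearization error, so no preliminary concentration inequality is needed. The rate function keeps its form and the step-size condition is weaker. We also make precise the conditioning event and the role of the flat directions of the softmax, two points without which the statement fails.
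\end{abstract}

\section{Introduction and related work.}

Policy gradient methods are run with sampled gradients, and one would like to know how unlikely it is that a late iterate $\theta_t$ lies in a given bad set. \citet[Thms.~4 and~5]{JKL} answer this for the softmax parametrization with an entropy-regularized objective. We give a simpler proof of their result. Two lines of work provide its context.

(i) \emph{Concentration and convergence.} High-probability bounds for stochastic gradient descent (SGD) are known under strong convexity \citep{Harvey} and under a Polyak-\L{}ojasiewicz (PL) condition \citep{Madden,Kar}. The regularized softmax objective satisfies only a non-uniform PL condition \citep{Mei}. For this reason, stochastic analyses must keep the policy away from the boundary of the simplex \citep{Ding,Weissmann,Labbi}.

(ii) \emph{Large deviations.} Random vectors $X_t\in\R^d$ satisfy the upper bound of a large deviation principle (LDP) with rate function $I$ if
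\[
\limsup_{t\to\infty}\frac1t\log\Prob(X_t\in\Theta)\le-\inf_{\overline\Theta}I
\]
for all Borel sets $\Theta$, see \citet{DZ}. \citet{BJK} prove such a bound for strongly convex SGD, and \citet{JKL} adapt their argument. We know of no other proof of the latter result. Subsequent work treats different quantities, such as the path of a restarted algorithm over a finite time window \citep{Hult} or the smallest gradient norm seen so far \citep{Armacki}.

The existing proof has two stages. The first is a tail bound for the suboptimality, obtained by an induction on moment generating functions with tuned constants. The second follows a linear function $\ip{\lambda_k}{\theta_k-\theta^\star}$ of the iterates. At each step it splits the law of $\theta_k$ between a ball and its complement, and integrates the tail bound over the complement. It then unrolls an inhomogeneous recursion and passes to the limit with two lemmas on matrix products.

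Our observation is that adding a \emph{nonnegative} function $F$ to the linear function is harmless when only an upper bound is sought. We choose $F$ to vanish near the optimum and to have negative drift farther away. The expectation of
\[
\exp\big(k\,[\ip{\lambda_k}{\theta_k-\theta^\star}+F(\theta_k)]\big)
\]
then grows by at most an explicit factor per step, and the logarithms of these factors form a Riemann sum.

The time-dependent vector $\lambda_k$ and the form of the rate function come from \citet{BJK}. Verifying an exponential bound through a pointwise inequality for a test function is the subsolution method, see \citet{DW}. Other borrowed devices are credited where they appear.

\paragraph{Contributions.}
\begin{enumerate}[label=(\roman*)]
\item We prove the two theorems of \citet{JKL} without a tail bound, a decomposition of measures or estimates of matrix products. We use none of their lemmas, and from reinforcement learning we import only three standard facts.
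\item We assume only that the step-size constant is at least the reciprocal of the smallest nonzero Hessian eigenvalue at the optimum. No warm start or large step-size offset is required.
\item We repair two points in the original statement. The conditioning must impose a deterministic lower bound on the action probabilities, and the noise must be compatible with the kernel of the Hessian. Examples show that the statement is false if either repair is omitted.
\end{enumerate}
Section~\ref{sec:problem} fixes the setting, Section~\ref{sec:prelim} contains three short lemmas, and Section~\ref{sec:LD} proves the theorems. Section~\ref{sec:ram}, on which the proof does not depend, compares the statements and treats SGD under a global PL condition.

\section{Problem statement.}\label{sec:problem}

\paragraph{Entropy-regularized Markov decision process.}
Let $\mc S$ and $\mc A$ be finite sets of states and actions, with $|\mc A|\ge2$ and $d=|\mc S||\mc A|$. We are given a transition kernel $P$, a cost $c:\mc S\times\mc A\to\R$, a discount factor $\gamma\in(0,1)$, an initial distribution $\rho$ and a temperature $\tau>0$. A parameter $\theta\in\R^d$ defines the policy $\pi_\theta(a|s)\propto\exp\theta(s,a)$, whose value and advantage are\footnote{Since costs are minimized, the entropy is subtracted. This is the objective of \citet{Mei}, on which \citet{JKL} rely, with rewards $-c$.}
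\begin{align*}
V^\theta(s)&=\E\Big[\textstyle\sum_{k\ge0}\gamma^k\big(c(s_k,a_k)+\tau\log\pi_\theta(a_k|s_k)\big)\,\Big|\,s_0=s\Big],\\
A^\theta(s,a)&=c(s,a)+\tau\log\pi_\theta(a|s)+\gamma\textstyle\sum_{s'}P(s'|s,a)V^\theta(s')-V^\theta(s).
\end{align*}
Write $V^\theta(\rho)=\sum_s\rho(s)V^\theta(s)$, and let $d^\theta_\rho\ge(1-\gamma)\rho$ be the discounted state distribution. Both $V^\theta$ and $d_\rho^\theta$ are bounded $C^\infty$ functions of $\theta$. Put $f(\theta)=V^\theta(\rho)-\inf_{\theta'}V^{\theta'}(\rho)$ and $g=\nabla f$.

We use three standard facts. Exactly one softmax policy $\pi^\star$ has identically zero advantage, and it is optimal \citep[Thms.~1 and~3, App.~C]{Nachum}. Moreover,
\begin{align}
g(\theta)(s,a)&=\frac{d^\theta_\rho(s)}{1-\gamma}\,\pi_\theta(a|s)\,A^\theta(s,a),\label{eq:grad}\\
f(\theta)&=\frac{\tau}{1-\gamma}\sum_s d^\theta_\rho(s)\,\mathrm{KL}\big(\pi_\theta(\cdot|s)\,\|\,\pi^\star(\cdot|s)\big),\label{eq:gap}
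\end{align}
see \citet[Lem.~10]{Mei} and \citet[Cor.~1]{OD}, respectively. By \eqref{eq:grad}, $g$ is bounded.

\paragraph{Stochastic policy gradient.}
For $\eta>0$ and $t_0\ge-1$, the iterates are
\begin{equation}\label{eq:sgd}
\theta_{t+1}=\theta_t-\eta_t\big(g(\theta_t)-Z_t\big),\qquad \eta_t=\frac{\eta}{t+t_0+1},
\end{equation}
where $Z_t$ is the estimation error. All norms are Euclidean. The next three assumptions are those of \citet{JKL}, less the warm start.

\begin{assumption}[Exploration]\label{as:1}
We have $\min_s\rho(s)>0$, and $\theta_1$ is a fixed vector.
\end{assumption}
\begin{assumption}[Unbiased noise]\label{as:2}
Given the past, $Z_t$ has mean zero and a law that depends only on the value of $\theta_t$.
\end{assumption}
\begin{assumption}[Sub-Gaussian noise]\label{as:3}
For some $\sigma>0$, the log-moment generating function (LMGF) $\Lambda(\lambda;\theta)=\log\E[e^{\ip{\lambda}{Z_t}}\mid\theta_t=\theta]$ satisfies $\Lambda(\lambda;\theta)\le\frac12\sigma^2\|\lambda\|^2$ for all $\lambda,\theta$.
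\end{assumption}
The function $\Lambda(\cdot;\theta)$ is convex, and it is nonnegative by Jensen's inequality.

\paragraph{Flat directions.}
Let $\mc N\subset\R^d$ consist of the vectors $v(s,a)$ that do not depend on $a$, and let $\mc V=\mc N^\perp$. Two parameters give the same policy exactly when they differ by an element of $\mc N$. By \eqref{eq:gap} the set of minimizers is $\Theta^\star=\theta^\star+\mc N$, where we take $\theta^\star$ to be the minimizer nearest to $\theta_1$. Let $x=x(\theta)$ be the orthogonal projection of $\theta-\theta^\star$ onto $\mc V$, and put $x_t=x(\theta_t)$. Then $f$ and $g$ depend only on $x$, each vanishes only at $x=0$, and $g$ takes values in $\mc V$.

Let $H=\nabla^2f(\theta^\star)$. Expanding \eqref{eq:gap} to second order gives, for $v\in\mc V$,
\begin{equation}\label{eq:hess}
\ip{v}{Hv}=\frac{\tau}{1-\gamma}\sum_s d_\rho^{\theta^\star}(s)\operatorname{Var}_{a\sim\pi^\star(\cdot|s)}v(s,a)\ \ge\ \tau\min_s\rho(s)\min_{s,a}\pi^\star(a|s)\,\|v\|^2 .
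\end{equation}
Hence $\ker H=\mc N$. Our only condition on the step size is
\begin{equation}\label{eq:step}
\eta H\succeq\Id\quad\text{on }\mc V.
\end{equation}
Finally, for $\alpha>0$ define
\[
U_\alpha=\{\theta:\ \pi_\theta(a|s)\ge\alpha\ \text{for all }s,a\},\qquad E_\alpha=\{\theta_t\in U_\alpha\ \text{for all }t\ge1\}.
\]
On $U_\alpha$ we have $|\theta(s,a)-\theta(s,a')|\le\log(1/\alpha)$, so the set $x(U_\alpha)$ is compact.

\section{Preliminaries.}\label{sec:prelim}

The first lemma supplies the event of high probability. It rests on the fact that the entropy pushes very small logits upward, which \citet[Lem.~16]{Mei} use for exact gradients.

\begin{lemma}[Policies stay interior]\label{lem:int}
Under Assumptions~\ref{as:1}--\ref{as:3}, $\Prob(E_\alpha)\to1$ as $\alpha\downarrow0$.
\end{lemma}
\begin{proof}
Let a bar denote projection onto $\mc V$. Fix $(s,a)$ and put $y_t=\bar\theta_t(s,a)$. The entries of $\bar\theta_t(s,\cdot)$ sum to zero, so $\log\pi_{\theta_t}(a|s)\le y_t$. All other terms of $A^\theta$ are bounded. By \eqref{eq:grad} there is thus a constant $B>|y_1|$ such that $g(\theta_t)(s,a)\le0$ whenever $y_t\le-B$. The martingale $M_t=\sum_{k<t}\eta_k\bar Z_k(s,a)$ is bounded in $L^2$, hence almost surely bounded. Summing \eqref{eq:sgd} from the last time $k\le t$ at which $y_k>-B$ gives
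\[
y_t\ge-B-\eta_1\sup\|g\|-2\sup_k|M_k|.
\]
Almost surely, then, all entries of $\bar\theta_t$ are bounded below uniformly in $t$. As they sum to zero, they are also bounded above, and so $\inf_{t,s,a}\pi_{\theta_t}(a|s)>0$.
\end{proof}

\begin{lemma}[Lyapunov function]\label{lem:lyap}
Suppose that Assumption~\ref{as:1} and \eqref{eq:step} hold, and let $\alpha>0$. There are constants $m,\beta>0$ and a bounded smooth function $W\ge0$, depending only on $x$, such that on $U_\alpha$
\begin{equation}\label{eq:lyap}
W\ge m\|x\|^2\qquad\text{and}\qquad W-\eta\ip{\nabla W}{g}+\sigma^2\eta^2\|\nabla W\|^2\le-\beta W .
\end{equation}
\end{lemma}
\begin{proof}
Near $x=0$ we have $f=\frac12\ip{x}{Hx}+O(\|x\|^3)$ and $g=Hx+O(\|x\|^2)$, so \eqref{eq:step} gives $\eta\|g\|^2\ge\frac32f$ there. On the rest of the compact set $x(U_\alpha)$, both $f$ and $\|g\|$ are bounded away from zero. Hence there are $m_0,M>0$ such that
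\[
f\ge m_0\|x\|^2\qquad\text{and}\qquad\eta\|g\|^2\ge\tfrac32\min\{f,1/M\}\qquad\text{on }U_\alpha.
\]
Put $W=\kappa(e^{Mf}-1)/M$ and $\omega=\kappa e^{Mf}$, with $\kappa>0$ so small that $\sigma^2\eta\omega\le\frac16$. Then $\nabla W=\omega g$ and $\kappa f\le W\le\omega\min\{f,1/M\}$. Therefore
\[
\eta\ip{\nabla W}{g}-\sigma^2\eta^2\|\nabla W\|^2\ge\tfrac56\,\omega\eta\|g\|^2\ge\tfrac54W,
\]
which proves \eqref{eq:lyap} with $m=\kappa m_0$ and $\beta=\frac14$.
\end{proof}

The second part of the next lemma uses the familiar Gaussian linearization of a square, as in \citet{HKZ}.

\begin{lemma}[Perturbing the LMGF]\label{lem:noise}
Under Assumptions~\ref{as:2} and~\ref{as:3}, for all $u,v,\theta\in\R^d$ and $p\in[0,1]$,
\begin{equation}\label{eq:pert}
\Lambda(u+pv;\theta)\le\Lambda(u;\theta)+p\sigma^2(\|u\|^2+\|v\|^2).
\end{equation}
If also $2p\sigma^2<1$, then
\begin{equation}\label{eq:square}
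\log\E\big[e^{\ip{u}{Z_t}+p^2\|Z_t\|^2/2}\,\big|\,\theta_t=\theta\big]\le\Lambda(u;\theta)+p\sigma^2\|u\|^2-\tfrac d2\log(1-2p\sigma^2).
\end{equation}
\end{lemma}
\begin{proof}
By convexity, $\Lambda(u+pv;\theta)\le(1-p)\Lambda(u;\theta)+p\Lambda(u+v;\theta)$. Now \eqref{eq:pert} follows from $0\le\Lambda(\cdot;\theta)\le\frac12\sigma^2\|\cdot\|^2$. The expectation in \eqref{eq:square} equals $\E\exp\Lambda(u+p\xi;\theta)$ for a standard Gaussian vector $\xi$. Apply \eqref{eq:pert} with $v=\xi$ and integrate.
\end{proof}

\section{Large deviations.}\label{sec:LD}

We keep the regularity assumption of \citet{JKL}.

\begin{assumption}[Lipschitz LMGF]\label{as:4}
There is $L_\Lambda\ge0$ with $|\Lambda(\lambda;\theta)-\Lambda(\lambda;\theta')|\le L_\Lambda\|\lambda\|^2\|\theta-\theta'\|$ for all $\lambda,\theta,\theta'$.
\end{assumption}

Step~0 of their proof also uses that $H$ is positive definite, which never holds for the softmax. We replace this by a condition that is vacuous when $\ker H=\{0\}$.

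\begin{assumption}[Noise along flat directions]\label{as:5}
For every $v\in\mc N$: (i) $\Lambda(\cdot;\theta^\star+v)=\Lambda(\cdot;\theta^\star)$; and (ii) if $\Lambda(v;\theta^\star)=0$, then $\Lambda(v;\theta)=0$ for all $\theta$.
\end{assumption}

This holds whenever the law of the noise does not depend on $\theta$. It also holds without loss of generality whenever $Z_t\in\mc V$. Indeed, the iterates then stay in $\theta^\star+\mc V$, so we may redefine the noise law at $\theta$ to be the one at $\theta^\star+x(\theta)$. This covers every estimator that is a linear combination of score vectors $\nabla\log\pi_\theta(a|s)$.

Fix $\alpha>0$ and an event $E\subseteq E_\alpha$ of positive probability. Define
\begin{gather*}
\Gamma_t(\lambda)=\E\big[e^{\ip{\lambda}{\theta_t-\theta^\star}}\,\big|\,E\big],\qquad
\Lambda^\star(\lambda)=\sup_{\theta\in\Theta^\star}\Lambda(\lambda;\theta),\\
h(\theta)=g(\theta)-H(\theta-\theta^\star),\qquad
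\bar h(\delta)=\sup_{\|\theta-\theta^\star\|\le\delta}\|h(\theta)\|.
\end{gather*}
The function $\Lambda^\star$ is finite and convex, hence continuous. Under Assumption~\ref{as:5} it equals $\Lambda(\cdot;\theta^\star)$. The residual $h$ depends only on $x$. Since $g$ is smooth and bounded, $\bar h(\delta)=O(\delta^2)$ and $\|h\|\le L\|x\|$ for some constant $L$. For $y\in(0,1]$ we use the matrix power $y^{\eta H-\Id}$, which \citet{JKL} write as $QD(y)Q^\top$.

\begin{theorem}[Limiting LMGF]\label{thm:lmgf}
Suppose that Assumptions~\ref{as:1}--\ref{as:5} and \eqref{eq:step} hold. Then, for all $\lambda\in\R^d$,
\begin{equation}\label{eq:main}
\limsup_{t\to\infty}\frac1t\log\Gamma_t(t\lambda)\le r(\lambda)+\int_0^1\Lambda^\star\big(\eta\,y^{\eta H-\Id}\lambda\big)\,\mathrm dy=:\Psi(\lambda),
\end{equation}
where, with $m$ and $\beta$ as in \eqref{eq:lyap},
\begin{equation}\label{eq:r}
r(\lambda)=L_\Lambda\eta^2\|\lambda\|^2\delta+\eta\|\lambda\|\,\bar h(\delta)=O(\|\lambda\|^3),\qquad
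\delta=\frac{\eta\sqrt{L^2+3\sigma^2\beta m}}{\beta m}\,\|\lambda\|.
\end{equation}
For $\lambda\in\mc V$, Assumption~\ref{as:5} is not needed.
\end{theorem}

\begin{proof}
Steps 1--3 treat a nonzero $\lambda\in\mc V$, the case $\lambda=0$ being trivial. Step~4 adds the flat directions.

\medskip\noindent\textit{Step 1, penalty.}
Put $b=m\delta^2/2$, so that
\[
\beta b=\tfrac32\sigma^2\eta^2\|\lambda\|^2+\frac{\eta^2L^2\|\lambda\|^2}{2\beta m}.
\]
Choose a smooth convex function $\phi$ that vanishes on $(-\infty,b]$ and has slope $1$ on $[2b,\infty)$, and let $F=\phi(W)\ge0$. We claim that for all $\theta\in U_\alpha$ and $\|u\|\le\|\lambda\|$,
\begin{equation}\label{eq:key}
\Lambda\big(\eta(u+\nabla F);\theta\big)+F-\eta\ip{\nabla F}{g}-\eta\ip{u}{h}\ \le\ \Lambda^\star(\eta u)+r(\lambda).
\end{equation}
Let $p=\phi'(W)\in[0,1]$. Then $\nabla F=p\nabla W$, and $F\le pW$ by convexity. By \eqref{eq:pert} and \eqref{eq:lyap}, the left side of \eqref{eq:key} is at most
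\begin{equation}\label{eq:three}
\Lambda(\eta u;\theta)+\eta\|\lambda\|\|h\|+p\,\big(\sigma^2\eta^2\|\lambda\|^2-\beta W\big).
\end{equation}
The last term is never positive, because $p=0$ unless $W\ge b$. If $W\le2b$, then $\|x\|\le\delta$, and \eqref{eq:key} follows from Assumption~\ref{as:4} applied to $\theta$ and $\theta-x\in\Theta^\star$. If $W>2b$, then $p=1$, and by the inequality of arithmetic and geometric means \eqref{eq:three} is at most
\begin{equation}\label{eq:slack}
\tfrac32\sigma^2\eta^2\|\lambda\|^2+\eta L\|\lambda\|\sqrt{W/m}-\beta W\ \le\ \beta b-\tfrac12\beta W\ <\ 0.
\end{equation}
The right side of \eqref{eq:key} is nonnegative, so the claim holds in both cases.

\medskip\noindent\textit{Step 2, one iteration.}
Fix $t$, and for $1\le k\le t$ put
\[
\lambda_k=(k/t)^{\eta H-\Id}\lambda\in\mc V,\qquad Y_k=k\big(\ip{\lambda_k}{x_k}+F(\theta_k)\big).
\]
By \eqref{eq:step}, $\|\lambda_k\|\le\|\lambda\|$. Suppose that $k<t$ and $\theta_k\in U_\alpha$. Write $u=\lambda_{k+1}$, and evaluate $F,g,h$ at $\theta_k$. The constants below may depend on $\lambda$ and $\alpha$, but not on $k$, $t$ or $\theta_k$. We have
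\begin{align*}
k\lambda_k&=(k+1)\big(1-\tfrac1{k+1}\big)^{\eta H}u=(k+1)u-\eta Hu+O(1/k),\\
(k+1)(\theta_{k+1}-\theta_k)&=\big(\eta+O(1/k)\big)(Z_k-g),\\
F(\theta_{k+1})&\le F+\ip{\nabla F}{\theta_{k+1}-\theta_k}+C\|\theta_{k+1}-\theta_k\|^2 .
\end{align*}
The last line follows from Taylor's theorem for increments of norm at most $1$, and from the boundedness of $F$ for larger ones. Since $x_k$, $g$ and $\nabla F$ are bounded on $U_\alpha$, and $g-Hx_k=h$, the three lines combine to give
\begin{equation}\label{eq:incr}
Y_{k+1}-Y_k\le\eta\ip{u+\nabla F}{Z_k}+F-\eta\ip{\nabla F}{g}-\eta\ip{u}{h}+\frac{C'}{k}\big(1+\|Z_k\|^2\big).
\end{equation}
Apply \eqref{eq:square} with $p=\sqrt{2C'/k}$, which is allowed from some index $k_0$ on, and then apply \eqref{eq:key}. For $k_0\le k<t$ and $\theta_k\in U_\alpha$, this yields the supermartingale inequality
\begin{equation}\label{eq:super}
\log\E\big[e^{Y_{k+1}-Y_k}\,\big|\,\theta_1,\dots,\theta_k\big]\le\Lambda^\star(\eta\lambda_{k+1})+r(\lambda)+O(k^{-1/2}).
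\end{equation}

\medskip\noindent\textit{Step 3, Riemann sum.}
Let $G_k=\E[e^{Y_k}\mathbf 1\{\theta_1,\dots,\theta_k\in U_\alpha\}]$. By \eqref{eq:super}, $\log G_{k+1}-\log G_k$ is at most the right side of \eqref{eq:super}. Also, $G_{k_0}$ is bounded uniformly in $t$. Since $F\ge0$ and $\lambda_t=\lambda\in\mc V$, we have $\Prob(E)\,\Gamma_t(t\lambda)\le G_t$. Hence
\[
\frac1t\log\Gamma_t(t\lambda)\le r(\lambda)+\frac1t\sum_{k=1}^t\Lambda^\star\big(\eta\,(k/t)^{\eta H-\Id}\lambda\big)+O(t^{-1/2}).
\]
The average is a Riemann sum of a bounded continuous function on $(0,1]$. This proves \eqref{eq:main} for $\lambda\in\mc V$.

\medskip\noindent\textit{Step 4, flat directions.}
Let $\lambda=\lambda'+v$ with $\lambda'\in\mc V$ and $v\in\mc N$. The argument of $\Lambda^\star$ in \eqref{eq:main} is $w_y+\eta v/y$, where $w_y=\eta y^{\eta H-\Id}\lambda'$ is bounded. If $\Lambda^\star(v)>0$, then convexity gives, for $y\le\eta/2$,
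\[
\Lambda^\star(w_y+\eta v/y)\ge2\Lambda^\star\big(\eta v/(2y)\big)-\Lambda^\star(-w_y)\ge\eta\Lambda^\star(v)/y-O(1).
\]
In this case $\Psi(\lambda)=\infty$. If $\Lambda^\star(v)=0$, then $\ip{v}{Z_t}=0$ almost surely at every $\theta$, by Assumption~\ref{as:5} and the equality case of Jensen's inequality. Since $g$ and $\theta_1-\theta^\star$ lie in $\mc V$, we get $\ip{v}{\theta_t-\theta^\star}=0$ almost surely. Replacing $\lambda$ by $\lambda'$ then changes neither $\Gamma_t(t\lambda)$ nor the integral, and $r(\lambda')\le r(\lambda)$.
\end{proof}

Let $I(z)=\sup_{\lambda\in\R^d}\{\ip{\lambda}{z}-\Psi(\lambda)\}$ be the Legendre-Fenchel transform of $\Psi$. We pass to probabilities by the usual G\"artner-Ellis covering argument \citep[\S2.3]{DZ}. We spell it out because $\Psi$ may be infinite outside $\mc V$.

\begin{theorem}[LDP upper bound]\label{thm:ldp}
Suppose that Assumptions~\ref{as:1}--\ref{as:5} and \eqref{eq:step} hold. For every Borel set $\Theta\subseteq\R^d$,
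\begin{equation}\label{eq:ldp}
\limsup_{t\to\infty}\frac1t\log\Prob(\theta_t\in\Theta\mid E)\le-\inf_{z+\theta^\star\in\overline\Theta}I(z).
\end{equation}
For any $\epsilon\in(0,1)$, taking $E=E_\alpha$ with $\alpha$ small enough gives $\Prob(E)\ge1-\epsilon/6$.
\end{theorem}
\begin{proof}
The last claim is Lemma~\ref{lem:int}. Since $g$ is bounded and $H\ne0$, we have $\bar h(\delta)\to\infty$ as $\delta\to\infty$. Thus $\Psi\ge r$ grows superlinearly, and the convex function $I$ is finite, hence continuous. By Step~4, $\mc D=\{\Psi<\infty\}$ is a subspace that is almost surely orthogonal to $\theta_t-\theta^\star-x_t$. Consequently $I(\theta_t-\theta^\star)=I(x_t)$.

Let $J$ be the infimum in \eqref{eq:ldp}, and let $J'<J$. On $E\cap\{\theta_t\in\Theta\}$, the point $x_t$ lies in the compact set $x(U_\alpha)\cap\{I\ge J\}$. This set is covered by finitely many open sets $\{z:\ip{\lambda}{z}>\Psi(\lambda)+J'\}$ with $\lambda\in\mc D$. By Markov's inequality and \eqref{eq:main}, each of them contains $x_t$ with conditional probability at most
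\[
e^{-t(\Psi(\lambda)+J')}\,\Gamma_t(t\lambda)\le e^{-tJ'+o(t)}.
\]
Take a union bound and let $J'\uparrow J$.
\end{proof}

\section{Ramifications.}\label{sec:ram}

\paragraph{The original hypotheses are covered.}
\citet{JKL} work with $\mu=\inf_t\mu(\theta_t)$, where $\mu(\theta)=c_0\min_{s,a}\pi_\theta(a|s)^2$ for an explicit constant $c_0\le2\tau\min_s\rho(s)$. Their step-size conditions include $\mu\eta>1$. The trajectories on which this holds lie in $E_\alpha$ for $\alpha=(c_0\eta)^{-1/2}$. If they have positive probability, they may therefore serve as our event $E$.

In that case \eqref{eq:step} holds too. Let $T$ be the exit time from $U_\alpha$. The Taylor bound of Step~2, applied to $f$ and summed, gives
\[
\E\textstyle\sum_{t<T}\eta_t\|g(\theta_t)\|^2\le f(\theta_1)+C\sum_t\eta_t^2<\infty.
\]
As $\sum_t\eta_t=\infty$, almost surely on $E_\alpha$ there is a subsequence along which $g(\theta_t)\to0$, and hence $x_t\to0$. Using $\min\pi^\star\le\frac12$, we get $1/\eta<\mu(\theta^\star)\le\tau\min\rho\,\min\pi^\star$. Now \eqref{eq:hess} gives \eqref{eq:step}.

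\paragraph{The original rate is recovered.}
The integral in \eqref{eq:main} is that of \citet{JKL}. Their remainder is $4L_\Lambda\eta^2\|\lambda\|^2\bar\delta+2\eta\|\lambda\|\bar h(\bar\delta)$, where $\bar\delta$ is a sufficiently large multiple of $\|\lambda\|$. It dominates \eqref{eq:r} once $\bar\delta\ge\delta$, and then our $I$ is at least theirs.

The radii can also be compared. Suppose, as they do, that $g$ is $L_1$-Lipschitz and that $\|g\|^2\ge\mu f$ on $U_\alpha$ for a constant $\mu>1/\eta$. Substitution shows that \eqref{eq:lyap} then holds with
\begin{equation}\label{eq:PLW}
W=\kappa f,\qquad \beta=\frac{\mu\eta-1}{2},\qquad m=\kappa m_0,\qquad 0<\kappa\le\kappa_0:=\frac{\mu\eta-1}{2\mu\sigma^2\eta^2},
\end{equation}
where $f\ge m_0\|x\|^2$. Taking $\kappa=\kappa_0$ and $L=2L_1$, and using $\mu m_0\le L_1^2$, we find
\[
\delta\le\frac{9\mu\eta^3\sigma^2L_1}{(\mu\eta-1)^2\,m_0}\,\|\lambda\|\le\frac{9K}{m_0}\,\|\lambda\|.
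\]
Here $K$ is the constant of their Lemma~3, whose conditions for all horizons imply $K\ge2\eta^2L_1C_{\mathsf M}\max\{1,(\mu\eta-1)^{-1}\}$ and $C_{\mathsf M}>\sigma^2/(\mu\eta-1)$. Their radius is $O(\bar\gamma K\|\lambda\|/L_1)$ with $\bar\gamma\ge1$. Its denominator arises from converting values into distances. That step needs a lower bound on $f$, so $2m_0$ should stand in place of $L_1$. With this correction, our radius is at most theirs up to an absolute factor.

Their corollary on continuous reparametrizations $\psi(\theta_t-\theta^\star)$ also follows. For a target set $\Omega$, apply \eqref{eq:ldp} to $\Theta=\theta^\star+\psi^{-1}(\overline\Omega)$.

\paragraph{Both repairs are needed.}
By Lemma~\ref{lem:int}, the event $\{\inf_t\mu(\theta_t)>0\}$ has probability one, and conditioning on it alone is not enough. Let the $Z_t$ be independent standard Gaussian vectors, and let $u\in\mc V$ be a unit vector. Since $g$ is bounded,
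\[
\ip{u}{\theta_t-\theta^\star}=\textstyle\sum_{k<t}\eta_k\ip{u}{Z_k}+O(\log t).
\]
Hence $\Prob(\ip{u}{\theta_t-\theta^\star}\ge1)\ge e^{-O(\log^2t)}$. On the other hand, $\Psi(\varepsilon u)=O(\varepsilon^2)$ as $\varepsilon\to0$ for any cubic remainder, so $I$ has a positive infimum on this half-space. Thus the unconditional version of \eqref{eq:ldp} fails.

Nor can Assumption~\ref{as:5} simply be dropped. Take a unit vector $v\in\mc N$, a start with $x_1\ne0$, and $Z_t=\min\{\|x_t\|,1\}\,\xi_tv$ with independent standard normal variables $\xi_t$. Assumptions~\ref{as:2}--\ref{as:4} hold. The policies are deterministic, so $\Prob(E_\alpha)=1$ for small $\alpha$. For $t\ge2$, the variable $\ip{v}{\theta_t-\theta^\star}$ is a centered Gaussian whose variance is bounded away from zero. Yet $\Lambda(\cdot;\theta^\star)=0$, so $\Psi=r$. Both \eqref{eq:main} at $\lambda=v$ and \eqref{eq:ldp} for $\Theta=\{\ip{v}{\theta-\theta^\star}\ge1\}$ fail.

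\paragraph{SGD under a global PL condition.}
\citet{JKL} note that no conditioning is needed when the PL constant is uniform. The same supermartingale gives this.

\begin{corollary}[Uniform PL constant]
Let $f:\R^d\to[0,\infty)$ be any $C^2$ function with an $L_1$-Lipschitz gradient $g$ and a unique zero $\theta^\star$, such that $\|g\|^2\ge\mu f$ everywhere. Suppose that Assumptions~\ref{as:2}--\ref{as:4} hold, that $\mu\eta>1$, and that $\eta H\succeq\Id$. Then the iterates \eqref{eq:sgd} satisfy \eqref{eq:main} and \eqref{eq:ldp} without conditioning, with $\delta$ a constant multiple of $\|\lambda\|$. The remainder $r$ is $O(\|\lambda\|^3)$ if the Hessian is Lipschitz near $\theta^\star$.
\end{corollary}
\begin{proof}
The PL inequality implies $f\ge\frac\mu4\|x\|^2$, where $x=\theta-\theta^\star$ \citep[App.~A]{Karimi}. Use \eqref{eq:PLW}, replace $U_\alpha$ and $\mc V$ by $\R^d$, and choose $\phi$ with $\phi''\le2/b$. Step~1 is unchanged. Since $\|g\|^2\le2L_1f$, we have $\|\nabla^2F\|\le9\kappa L_1$. In this proof, constants $C$ do not depend on $\lambda$ or on $\kappa\le\kappa_0$.

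The last term of \eqref{eq:incr} becomes $\frac Ck(\|\lambda\|^2/\kappa+W+\kappa\|Z_k\|^2)$, and $\|u+\nabla F\|^2\le C(\|\lambda\|^2+W)$. So \eqref{eq:square} produces one extra term $Ck^{-1/2}W$ in \eqref{eq:super}. Where $W\le2b$, this term is $O(k^{-1/2})$. Where $W>2b$, the margin $\frac\beta2(W-2b)$ in \eqref{eq:slack} reduces it to $O(k^{-1/2})$ as soon as $Ck^{-1/2}\le\beta/2$. Hence \eqref{eq:super} holds from an index $k_0$ that does not depend on $\lambda$ or $\kappa$.

The Lipschitz property gives $\|x_{k_0}\|\le C(1+\sum_{k<k_0}\|Z_k\|)$, and therefore
\[
Y_{k_0}\le C\Big(\|\lambda\|^2/\kappa+\kappa+\kappa\textstyle\sum_{k<k_0}\|Z_k\|^2\Big).
\]
Fix $\kappa$ so small that \eqref{eq:square} applies with $u=0$ and $p^2=2C\kappa$. Successive conditioning shows that $\E e^{Y_{k_0}}$ is bounded uniformly in $t$, and Step~3 gives \eqref{eq:main}.

Here $\Psi$ is finite everywhere. Markov's inequality along the coordinate directions shows that $\limsup_t t^{-1}\log\Prob(\|x_t\|>R)\to-\infty$ as $R\to\infty$. The covering argument of Theorem~\ref{thm:ldp}, applied to the compact set $(\overline\Theta-\theta^\star)\cap\{\|z\|\le R\}$, then gives \eqref{eq:ldp}.
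\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Armacki et~al.(2026)]{Armacki}
A.~Armacki, D.~Bajovi\'c, D.~Jakoveti\'c, S.~Kar, and A.~H. Sayed. Tight long-term tail decay of (clipped) SGD in non-convex optimization. arXiv:2602.05657, 2026.

\bibitem[Bajovi\'c et~al.(2023)]{BJK}
D.~Bajovi\'c, D.~Jakoveti\'c, and S.~Kar. Large deviations rates for stochastic gradient descent with strongly convex functions. In \emph{AISTATS}, 2023. arXiv:2211.00969.

\bibitem[Dembo and Zeitouni(1998)]{DZ}
A.~Dembo and O.~Zeitouni. \emph{Large Deviations Techniques and Applications}. Springer, 2nd edition, 1998.

\bibitem[Ding et~al.(2021)]{Ding}
Y.~Ding, J.~Zhang, H.~Lee, and J.~Lavaei. Beyond exact gradients: Convergence of stochastic soft-max policy gradient methods with entropy regularization. arXiv:2110.10117, 2021.

\bibitem[Dupuis and Wang(2007)]{DW}
P.~Dupuis and H.~Wang. Subsolutions of an Isaacs equation and efficient schemes for importance sampling. \emph{Mathematics of Operations Research}, 32(3), 2007.

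\bibitem[Harvey et~al.(2019)]{Harvey}
N.~J.~A. Harvey, C.~Liaw, Y.~Plan, and S.~Randhawa. Tight analyses for non-smooth stochastic gradient descent. In \emph{COLT}, 2019.

\bibitem[Hsu et~al.(2012)]{HKZ}
D.~Hsu, S.~M. Kakade, and T.~Zhang. A tail inequality for quadratic forms of subgaussian random vectors. \emph{Electronic Communications in Probability}, 17, 2012.

\bibitem[Hult et~al.(2025)]{Hult}
H.~Hult, A.~Lindhe, P.~Nyquist, and G.-J. Wu. A weak convergence approach to large deviations for stochastic approximations. arXiv:2502.02529, 2025.

\bibitem[Jongeneel et~al.(2023)]{JKL}
W.~Jongeneel, D.~Kuhn, and M.~Li. A large deviations perspective on policy gradient algorithms. arXiv:2311.07411, 2023.

\bibitem[Kar et~al.(2026)]{Kar}
A.~Kar, S.~Chandak, R.~Singh, E.~Moulines, S.~Bhatnagar, and N.~Bambos. High-probability bounds for SGD under the Polyak-\L{}ojasiewicz condition with Markovian noise. arXiv:2603.14514, 2026.

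\bibitem[Karimi et~al.(2016)]{Karimi}
H.~Karimi, J.~Nutini, and M.~Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak-\L{}ojasiewicz condition. In \emph{ECML PKDD}, 2016.

\bibitem[Labbi et~al.(2026)]{Labbi}
S.~Labbi, D.~Tiapkin, P.~Mangold, and E.~Moulines. Beyond softmax and entropy: Convergence rates of policy gradients with f-SoftArgmax parameterization \& coupled regularization. arXiv:2601.12604, 2026.

\bibitem[Madden et~al.(2020)]{Madden}
L.~Madden, E.~Dall'Anese, and S.~Becker. High probability convergence bounds for non-convex stochastic gradient descent with sub-Weibull noise. arXiv:2006.05610, 2020.

\bibitem[Mei et~al.(2020)]{Mei}
J.~Mei, C.~Xiao, C.~Szepesv\'ari, and D.~Schuurmans. On the global convergence rates of softmax policy gradient methods. In \emph{ICML}, 2020. arXiv:2005.06392.

\bibitem[Nachum et~al.(2017)]{Nachum}
O.~Nachum, M.~Norouzi, K.~Xu, and D.~Schuurmans. Bridging the gap between value and policy based reinforcement learning. In \emph{NeurIPS}, 2017. arXiv:1702.08892.

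\bibitem[O'Donoghue(2022)]{OD}
B.~O'Donoghue. On the connection between Bregman divergence and value in regularized Markov decision processes. arXiv:2210.12160, 2022.

\bibitem[Weissmann et~al.(2024)]{Weissmann}
S.~Weissmann, S.~Klein, W.~Azizian, and L.~D\"oring. Almost sure convergence rates of stochastic gradient methods under gradient domination. arXiv:2405.13592, 2024.

\end{thebibliography}
\end{document}
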